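# A Quasipolynomial Dichotomy for Learning Programs over Monoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which finite monoids $M$ an unknown expression or program over $M$ can be learned from Equivalence queries, or from random examples. For aperiodic monoids we show that the six-element monoid $U$ is the only obstacle. If $U$ does not divide $M$, programs of length $m$ on $n$ variables are learnable in time $n^{(\log m)^{O(1)}}$. If it does, the problem is at least as hard as learning DNF formulas.

The algorithm works for every monoid in the pseudo-variety **EDA** whose subgroups are $p$-groups, for one prime $p$. Boolean programs over any pseudo-variety that is not covered encode DNF formulas, sparse polynomials, or rounded linear forms modulo a product of two primes. The main step shows that the state of a reversible counter-free automaton is a polynomial of polylogarithmic degree in the word it has read. This also gives an unconditional gap: multiplying $k$ elements of a finite monoid has threshold degree either $(\log k)^{O(1)}$ or $k^{\Omega(1)}$. Under a standard cryptographic assumption, quasipolynomial time cannot be improved to polynomial time.

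## 1 Introduction

The learnability of DNF formulas has been open since the beginning of computational learning theory, and it serves as a yardstick for other problems. Given a family of learning problems, one would like an efficient algorithm for every member that does not already contain such a problem. We obtain a result of this kind for programs over finite monoids.

Gavaldà, Tesson, and Thérien [GTT05] proposed to classify learning problems by the algebraic structure of the monoid over which the target is computed. Among aperiodic monoids, they showed that those in **DA** are learnable from Equivalence queries in polynomial time. They also pointed out that programs over $U$, one of the two minimal aperiodic monoids outside **DA**, simulate DNF formulas. Gavaldà and Thérien [GT09] later extended the positive result to $\mathbf{DA} * \mathbf{G}_p$, where programs reduce to decision lists with tests of constant degree modulo $p$. They argued that carrying the known techniques further seems to require either new circuit lower bounds or an algorithm for DNF.

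Between these results and $U$ lies a large class of monoids. It includes the transition monoids of all reversible counter-free automata, and tests of constant degree do not suffice for it. We show that all of it is learnable in quasipolynomial time.

For aperiodic monoids, we prove:

- If $U$ does not divide $M$, then expressions and programs over $M$ are learnable from Equivalence queries in time $n^{O(\log^c m)}$, where $c$ depends only on $M$. Boolean programs are also learnable from statistical queries, and hence under classification noise (Theorem 12).
- If $U$ divides $M$, then learning DNF formulas reduces to learning expressions over $M$ (Corollary 14).
- The exponent $c$ cannot be bounded independently of $M$. This holds unconditionally for statistical queries, and under a cryptographic assumption for all algorithms (Theorem 18).

For arbitrary finite monoids, the relevant class is **EDA**, the monoids whose idempotents generate a member of **DA**. We prove:

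- The Equivalence query algorithm works for every monoid in **EDA** whose subgroups are $p$-groups (Theorem 12).
- Boolean programs over any pseudo-variety not covered by this result compute DNF formulas, sparse polynomials over a prime field, or arbitrary functions of a linear form modulo $pq$ for distinct primes $p,q$ (Corollary 14).
- The same boundary is an unconditional gap in degree. On one side, a product of $k$ elements is computed by a decision list whose tests are polynomials of polylogarithmic degree. On the other side, degree $\Omega(\sqrt k)$ is necessary (Theorem 15).
- Over every monoid covered by the algorithm, a read-once DNF formula requires programs of length $2^{n^{\Omega(1)}}$ (Corollary 16).

No quasipolynomial learning algorithm is known for any of the three problems in the second item. Subexponential algorithms for the first two appear in [KS04, HS07]. Sparse polynomials over $\mathbb F_2$ and rounded linear forms modulo 6 are both candidate weak pseudorandom functions with subexponential security [BCG+21, BIP+18]. The negative half of our learning dichotomy is a reduction from these problems, not an unconditional time bound. We do not locate the boundary of polynomial-time learnability.

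The main new ingredient is Theorem 3, on reversible automata. Its proof halves a word repeatedly and pays only an additive increase in degree at each halving. This pattern is familiar from reversible pebbling [Ben89] and from Nullstellensatz proofs of the induction principle [BP98]. In the latter the intermediate states are variables. Here they must themselves be computed from the input, which is the difficulty. The final learning step is the nested-difference method of Helmbold, Sloan, and Warmuth [HSW90].

Section 2 fixes notation and Section 3 treats decision lists. Section 4 proves the theorem on reversible automata, and Section 5 applies it to monoids. Section 6 deals with all other monoids. Section 7 shows that quasipolynomial time is needed.

## 2 Preliminaries

### 2.1 Algebraic Background

All monoids are finite, with identity $1$. A *subgroup* of $M$ is a subsemigroup that is a group, and $M$ is *aperiodic* if its subgroups are trivial. We write $\omega$ for a positive integer such that $s^\omega$ is idempotent for all $s\in M$. A monoid *divides* $M$ if it is a morphic image of a submonoid of $M$. A *pseudo-variety* is a class closed under division and finite direct products. The syntactic monoid of a language divides every monoid that recognizes the language [Eil76].

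A monoid $N$ is in **DA** if $ese=e$ whenever $e$ is idempotent and $e\in NsN$ [TT02]. Let $E(M)$ be the submonoid generated by the idempotents of $M$. The monoids with $E(M)\in\mathbf{DA}$ form the pseudo-variety **EDA** [AE02].

The monoid $U=\{1,a,b,ab,ba,0\}$ is given by $a^2=a$, $aba=a$, $bab=b$, and $b^2=0$. It is the syntactic monoid of the set of words over $\{a,b\}$ with no factor $bb$.

Throughout, $K$ is $\mathbb Q$ or a prime field $\mathbb F_p$. A group is *$K$-unipotent* if it is trivial, when $K=\mathbb Q$, or a $p$-group, when $K=\mathbb F_p$. A monoid is $K$-unipotent if all its subgroups are. Aperiodic monoids are $K$-unipotent for every $K$.

### 2.2 Expressions, Programs, and Polynomials

A *program* over $M$, with a fixed finite domain $D$, is a sequence of instructions $(i,f)$ with $1\le i\le n$ and $f:D\to M$. On input $x\in D^n$, it outputs the product of the elements $f(x_i)$. Its *length* is the number of instructions. An *expression* is a program with $D=M$ in which every $f$ is constant or the identity map. A *boolean program* has $D=\{0,1\}$ and reports only whether the product lies in an accepting set.

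We write $[\phi]$ for 1 if $\phi$ holds and 0 otherwise. A function $D^n\to K$ is a *polynomial of degree at most $d$* if it is a linear combination of products of at most $d$ indicators $[x_i=a]$. The *threshold degree* of a boolean function is the least degree of a rational polynomial that is positive on its true inputs and negative on the others.

A *decision list of degree $d$* over $K$ is a sequence of pairs $(g_i,s_i)$, where the $g_i$ are polynomials of degree at most $d$ with no common zero. On input $x$, it outputs $s_i$ for the first $i$ with $g_i(x)\neq0$.

### 2.3 The Learning Problem

The monoid is fixed. The learner is given $n\ge2$ and an upper bound $m\ge2$ on the length of the target. In an *Equivalence query* [Ang88], it proposes a hypothesis and receives either Yes or an input on which the hypothesis is wrong, with the correct value. Learning is nonproper: any hypothesis that can be evaluated within the time bound is allowed. An Equivalence query algorithm yields a PAC algorithm with polynomial overhead.

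We also mention *statistical queries*, in which the learner sees only estimates of expectations over labeled examples. Algorithms of this type tolerate random classification noise [Kea98].

## 3 General Results on Decision Lists

A *search* is a sequence of polynomials ending with the constant 1. Its answer on an input is the index of the first polynomial that does not vanish. A *search tree* is a decision tree whose nodes are searches.

**Lemma 1.** *A search tree of depth $h$ with polynomials of degree at most $d$ is equivalent to a decision list of degree $hd$.*

*Proof.* List the leaves in lexicographic order, and attach to each the product of the polynomials chosen along its path. The product for the leaf reached by $x$ is nonzero at $x$. The path to any earlier leaf departs from the path of $x$ at a polynomial that vanishes at $x$. □

**Proposition 2.** *Fix $K$, $D$, and a finite set $B$ of outputs, and let $d\ge 1$.*

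*a) Decision lists of degree $d$ on $D^n$ are learnable from Equivalence queries in time $n^{O(d)}$.*

*b) If $K=\mathbb Q$ and $B=\{0,1\}$, they have threshold degree at most $2d$. They are learnable to error $\varepsilon$ from statistical queries, under any distribution, in time $n^{O(d)}\mathrm{poly}(1/\varepsilon)$.*

*Proof.* a) Let $\varphi(x)\in K^N$ be the vector of monomials of degree at most $d$, so $N=n^{O(d)}$. Regard each $g_i$ as a linear form on $K^N$. A form in the span of its predecessors can be deleted, so at most $N$ remain. By inserting zero forms, we may assume that the list is $(g_i,b_i)_{0\le i<L}$, where $L=N|B|$ and $b_0,b_1,\dots$ runs cyclically through $B$ in a known order.

Let $V_i$ be the common kernel of $g_0,\dots,g_{i-1}$. The target outputs $b_{\lambda(x)}$, where $\lambda(x)$ is the largest $i$ with $\varphi(x)\in V_i$.

The learner maintains subspaces $W_i\subseteq V_i$. Initially $W_0=K^N$ and the others are zero. Its hypothesis outputs $b_{\mu(x)}$, where $\mu(x)$ is the largest $i$ with $\varphi(x)\in W_i$. We always have $\mu(x)\le\lambda(x)$. On a counterexample the inequality is strict, so $\varphi(x)\in V_{\mu(x)+1}\setminus W_{\mu(x)+1}$. The learner adds $\varphi(x)$ to $W_{\mu(x)+1}$. This can happen at most $NL$ times, and the only computation is linear algebra on 0/1 vectors.

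b) For small $\delta>0$, the polynomial $\sum_i(2s_i-1)\delta^ig_i^2$ has the required signs. The target is therefore a halfspace in $n^{O(d)}$ boolean features. Halfspaces on $\{0,1\}^N$ are learnable from statistical queries in time $\mathrm{poly}(N,1/\varepsilon)$ [BFKV98]. □

## 4 Reversible Automata

A *reversible automaton* consists of a finite set $Q$ of states and a finite alphabet $A$ whose letters act on $Q$ as partial injections. A word $u$ then acts as a partial injection $q\mapsto qu$, with domain $\operatorname{dom}u$ and range $\operatorname{ran}u$. Its *rank* is $|\operatorname{dom}u|$. The automaton is *$K$-unipotent* if, for every $S\subseteq Q$, the permutations of $S$ induced by words form a $K$-unipotent group. For $K=\mathbb Q$, this says that it is counter-free.

**Theorem 3.** *For every $K$-unipotent reversible automaton there is a constant $c$ with the following property. For all states $q,q'$ and all $k\ge2$, some polynomial on $A^k$ of degree $O(\log^ck)$ equals $[qw=q']$ on every $w$ for which $qw$ is defined.*

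Nothing is required of the polynomial on other words.

The obvious recursion, $[quv=q']=\sum_s[qu=s][sv=q']$, doubles the degree whenever the length doubles. We will instead split $[sv=q']$ into a part that depends on $s$ and a part that does not. Only the first part gets multiplied. To choose it, one needs to examine only words that can be read from several states, which suggests an induction on the rank, from the top down.

### 4.1 Rings of Functions on Bracketed Words

Let $T$ be the set of fully bracketed nonempty words. Thus each element of $T$ is a letter or, in a unique way, a product $uv$ with $u,v\in T$. Brackets do not affect the action on $Q$. The *balanced* bracketing of a word of length $k$ splits it after $\lceil k/2\rceil$ letters and continues recursively. A function $f:T\to K$ is *light* if, for some $c$, its restriction to balanced words of length $k$ has degree $O(\log^ck)$.

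For vector spaces $F,G$ of functions, $F\otimes G$ denotes the span of the functions $(u,v)\mapsto f(u)g(v)$ with $f\in F$ and $g\in G$. A $K$-algebra $R$ of functions on $T$ is *admissible* if:

1. it is finitely generated;
2. its members are light;
3. for each $f\in R$, the function $(u,v)\mapsto f(uv)$ lies in $R\otimes R$.

The constants form an admissible algebra. For $X\subseteq T$, let $I(X)$ be the set of members of $R$ that vanish on $X$.

**Lemma 4.** *Let $g\in R\otimes R$, $X'\subseteq X\subseteq T$, and $Y'\subseteq Y\subseteq T$.*

*a) If $g$ vanishes on $X\times Y$, then $g\in I(X)\otimes R+R\otimes I(Y)$.*

*b) If $g$ vanishes on $X'\times Y$ and on $X\times Y'$, then it agrees on $X\times Y$ with a member of $I(X')\otimes I(Y')$.*

*Proof.* Choose a basis of $R$ containing bases of $I(X)\subseteq I(X')$, and another containing bases of $I(Y)\subseteq I(Y')$. Expand $g$ in the products $a\otimes b$ of basis elements. The basis elements outside $I(X)$ are linearly independent on $X$, and likewise for the other three sets.

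In a), every term that occurs therefore has $a\in I(X)$ or $b\in I(Y)$. In b), discard the terms with $a\in I(X)$ or $b\in I(Y)$, which vanish on $X\times Y$. The same argument, applied to $X'\times Y$ and to $X\times Y'$, shows that the remaining terms have $a\in I(X')$ and $b\in I(Y')$. □

The next lemma is the only place where degrees are estimated.

**Lemma 5.** *Let $R$ be admissible, and let $z_1,\dots,z_N$ be partial functions from $T$ to $K$. Suppose there are $\kappa_i,\alpha_{ij},\beta_{ij}\in R\otimes R$ such that, whenever $z_i(uv)$ is defined,*
$$z_i(uv)=\kappa_i(u,v)+\sum_j\alpha_{ij}(u,v)z_j(u)+\sum_j\beta_{ij}(u,v)z_j(v),\tag{1}$$
*and every undefined value on the right has coefficient zero. Then the $z_i$ extend to total functions such that $R[z_1,\dots,z_N]$ is admissible.*

*Proof.* Give $z_i$ the value 0 on the letters where it is undefined, and use (1) as a recursive definition on all of $T$. By induction, this extends the given functions.

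Let $\delta(k)$ be the largest degree of a $z_i$ on balanced words of any length at most $k$. The finitely many coefficients are built from light functions, and (1) is linear in the $z_j$. Hence
$$\delta(k)\le\delta(\lceil k/2\rceil)+O(\log^ck)$$
for some $c$, and $\delta(k)=O(\log^{c+1}k)$. Conditions 2 and 3 now hold for the generators of $R[z_1,\dots,z_N]$, and both are preserved by sums and products. □

### 4.2 Induction on the Rank

Let $T_r$ be the set of elements of $T$ of rank at least $r$. An *$r$-set* is a set of $r$ states. For $S\subseteq Q$, put
$$X_S=\{u:\operatorname{ran}u\supseteq S\},\qquad Y_S=\{u:\operatorname{dom}u\supseteq S\}.$$
Define $X_S^+$ and $Y_S^+$ in the same way with strict inclusions. The statement $Pu=P'$ includes the requirement $P\subseteq\operatorname{dom}u$. We consider three properties of an algebra $R$.

- $R$ *tracks $r$-sets* if, for all $r$-sets $P,P'$, the function $[Pu=P']$ agrees on $Y_P$ with a member of $R$, and agrees on $X_{P'}$ with a member of $R$.
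- $R$ *tracks rank $r$* if the same holds for the function $[u\text{ extends }\sigma]$, for every bijection $\sigma:P\to P'$ of $r$-sets.
- $R$ *isolates rank $r$* if, for every $r$-set $P$, each of the following agrees on $T_r$ with a member of $R$: the functions $g(u)[\operatorname{dom}u=P]$ with $g\in I(Y_P^+)$, and the functions $g(u)[\operatorname{ran}u=P]$ with $g\in I(X_P^+)$.

The second property implies the first, by summing over $\sigma$. Both are preserved when $R$ is enlarged, while the third need not be. Call $R$ *$r$-good* if it is admissible and it tracks and isolates every rank from $r$ to $|Q|$.

**Lemma 6.** *Suppose $R$ isolates every rank above $r$. Let $\mathcal F$ be a family of pairs of sets of more than $r$ states, closed under enlarging either set. Let $f(u,v)$ be defined when $(\operatorname{ran}u,\operatorname{dom}v)\in\mathcal F$. If, for each $(S,S')\in\mathcal F$, the function $f$ agrees on $X_S\times Y_{S'}$ with a member of $R\otimes R$, then it agrees on its whole domain with a single member of $R\otimes R$.*

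*The analogous statements hold for functions of one word, with the sets $X_S$ or with the sets $Y_S$.*

*Proof.* Process the pairs in order of nonincreasing $|S|+|S'|$. We subtract members of $R\otimes R$ from $f$ so that it vanishes whenever $(\operatorname{ran}u,\operatorname{dom}v)$ has been processed. These subtractions preserve the hypothesis on $f$.

When $(S,S')$ is reached, $f$ vanishes on $X_S^+\times Y_{S'}$ and on $X_S\times Y_{S'}^+$. By Lemma 4(b), it agrees on $X_S\times Y_{S'}$ with some $\sum_i a_i\otimes b_i$, where $a_i\in I(X_S^+)$ and $b_i\in I(Y_{S'}^+)$. Choose $\tilde a_i\in R$ agreeing with $a_i[\operatorname{ran}u=S]$ on $T_{|S|}$. Choose $\tilde b_i\in R$ agreeing with $b_i[\operatorname{dom}v=S']$ on $T_{|S'|}$.

Subtracting $\sum_i\tilde a_i\otimes\tilde b_i$ makes $f$ vanish for the current pair. An earlier pair $(S_1,S_1')$ has either $|S_1|\ge|S|$ and $S_1\ne S$, or $|S_1'|\ge|S'|$ and $S_1'\ne S'$. In either case, the subtracted function is zero for that pair.

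For one word, omit one factor throughout. □

**Lemma 7.** *Let $r\ge1$ and let $R$ be $(r+1)$-good. There is an $(r+1)$-good algebra $R'\supseteq R$ that tracks $r$-sets. If $R$ already tracks $r$-sets, then $R'$ also isolates rank $r$.*

*Proof.* In this proof, $P,P',P''$ range over $r$-sets. Let $G$ be the set of functions $f:T_r\to K$ for which there are $a_P,b_P\in R$ with
$$f(u)=a_P(u)+b_{Pu}(u)\quad\text{for every }u\in T_r\text{ and every }P\subseteq\operatorname{dom}u.\tag{2}$$
The families $(a_P,b_P)_P$ for which the right side is independent of the choice of $P$ form a submodule of a free $R$-module of finite rank. By Hilbert's basis theorem, $R$ is Noetherian. Hence $G$ is a finitely generated $R$-module. Let $z_1,\dots,z_N$ generate it.

The module $G$ contains the restrictions to $T_r$ of members of $R$. It contains $g[\operatorname{dom}u=P]$ for $g\in I(Y_P^+)$: take $a_P=g$ and all other coefficients zero. Symmetrically, it contains $g[\operatorname{ran}u=P]$ for $g\in I(X_P^+)$.

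*Step 1: splitting the transitions.* We find $B_{P,P'},B'_{P,P'}\in R$ and $\tau_P,\tau'_{P'}\in G$ such that
$$\begin{aligned}[Pu=P']&=B_{P,P'}(u)+\tau_P(u)&&\text{for }u\in X_{P'},\\ [Pu=P']&=B'_{P,P'}(u)+\tau'_{P'}(u)&&\text{for }u\in Y_P.\end{aligned}\tag{3}$$

For each $S\supsetneq P'$, the function $[Pu=P']$ agrees on $X_S$ with a member of $R$, because $R$ tracks rank $|S|$. By Lemma 6, it agrees on all of $X_{P'}^+$ with some $B_{P,P'}\in R$.

For $u\in T_r$, choose $P'\subseteq\operatorname{ran}u$ and put $\tau_P(u)=[Pu=P']-B_{P,P'}(u)$. This is well defined. If $u$ has rank $r$, there is only one choice, and otherwise every choice gives 0. It has the form (2), with $a_P=1$, the other $a$'s zero, and $b_{P'}=-B_{P,P'}$. The second line of (3) is symmetric.

*Step 2: a linear recursion.* We claim that, for $f\in G$, the function $f(uv)$ agrees with a member of $G\otimes R+R\otimes G$ on all pairs with $uv\in T_r$. We work on these pairs only. They are the pairs with $|\operatorname{ran}u\cap\operatorname{dom}v|\ge r$.

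For any $P'\subseteq\operatorname{ran}u\cap\operatorname{dom}v$, equation (2) gives
$$f(uv)=\sum_Pa_P(uv)[Pu=P']+\sum_{P''}b_{P''}(uv)[P'v=P''].$$
Substitute (3). The terms containing $\tau_P(u)$ or $\tau'_{P''}(v)$ lie in $G\otimes R+R\otimes G$ and do not depend on $P'$. Let $g(u,v)$ be $f(uv)$ minus these terms. For every $P'\subseteq\operatorname{ran}u\cap\operatorname{dom}v$, we have $g(u,v)=g_{P'}(u,v)$, where
$$g_{P'}(u,v)=\sum_Pa_P(uv)B_{P,P'}(u)+\sum_{P''}b_{P''}(uv)B'_{P',P''}(v)$$
defines a member of $R\otimes R$.

Apply Lemma 6 to $g$ and the pairs $(S,S')$ with $|S|,|S'|>r$ and $|S\cap S'|\ge r$. Subtract the resulting member of $R\otimes R$ from $g$ and from every $g_{P'}$. We may now assume that $g$ vanishes when $u$ and $v$ both have rank above $r$. Consequently $g_{P'}$ vanishes on $X_{P'}^+\times Y_{P'}^+$, and
$$g(u,v)=\sum_{P'}g_{P'}(u,v)\,[P'\subseteq\operatorname{ran}u\cap\operatorname{dom}v].\tag{4}$$
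Indeed, if the intersection has $r$ elements, exactly one indicator is nonzero. If it has more, both sides vanish.

By Lemma 4(a), $g_{P'}$ is a sum of terms $a(u)b(v)$ with $a\in I(X_{P'}^+)$ or $b\in I(Y_{P'}^+)$. In the first case,
$$a(u)\,[P'\subseteq\operatorname{ran}u\cap\operatorname{dom}v]=a(u)\,[\operatorname{ran}u=P'].$$
To see this, note that both sides vanish unless $\operatorname{ran}u=P'$, and then $uv\in T_r$ forces $P'\subseteq\operatorname{dom}v$. The right side lies in $G$, so the term contributes a member of $G\otimes R$ to (4). In the second case, it contributes a member of $R\otimes G$ by symmetry. This proves the claim.

*Step 3: the new algebra.* Apply the claim to each $z_i$, and expand the members of $G$ in the generators. This gives equations of the form (1). By Lemma 5, we obtain an admissible algebra $R'=R[z_1,\dots,z_N]$. Every member of $G$ is a restriction of a member of $R'$, so $R'$ tracks $r$-sets by (3).

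It remains to check isolation. Let $|S|>r$ and fix $P\subseteq S$. Since $R$ tracks rank $|S|$, each $[Pu=P']$ agrees on $Y_S$ with a member of $R$. By (2), so does each $z_i$, and hence each member of $R'$. Thus, if $g\in R'$ vanishes on $Y_S^+$, there is $g_0\in R$ vanishing on $Y_S^+$ with
$$g[\operatorname{dom}u=S]=g_0[\operatorname{dom}u=S].$$
The same holds for ranges. So $R'$ inherits isolation of rank $|S|$ from $R$.

If $R$ tracks $r$-sets, this argument also produces $g_0$ when $|S|=r$. Then $g_0[\operatorname{dom}u=S]$ lies in $G$, and likewise for ranges, so $R'$ isolates rank $r$. □

So far we have not used the hypothesis on groups. It lets us pass from a set to its individual elements.

**Lemma 8.** *Let the automaton be $K$-unipotent. An admissible algebra that tracks $r$-sets is contained in an admissible algebra that tracks rank $r$.*

*Proof.* Consider the graph on $r$-sets with an edge $(P,a)$ from $P$ to $Pa$ whenever $P\subseteq\operatorname{dom}a$. A word $u\in Y_P$ defines a path from $P$. For a sequence $e_1\cdots e_j$ of edges, let $n_{P,e_1\cdots e_j}(u)$ count its occurrences as a subsequence of that path, as an element of $K$. For $uv\in Y_P$,
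$$n_{P,e_1\cdots e_j}(uv)=n_{P,e_1\cdots e_j}(u)+\sum_{P'}[Pu=P']\Big(n_{P',e_1\cdots e_j}(v)+\sum_{0<i<j}n_{P,e_1\cdots e_i}(u)\,n_{P',e_{i+1}\cdots e_j}(v)\Big).$$
Once the counts of shorter sequences are in the algebra, this has the form (1). By repeated use of Lemma 5, we can adjoin all counts up to any fixed length.

Enumerate the elements of each $r$-set, so that every edge $e$ carries a permutation $h_e$ of $\{1,\dots,r\}$. In each strongly connected component $C$, do this by enumerating one vertex $P_C$ and transporting the enumeration along chosen paths from $P_C$. Let $H_C$ be the group of permutations induced on $P_C$ by words.

For an edge $e$ from $P$ to $P'$ inside $C$, we have $h_e\in H_C$. To see this, fix a path from $P'$ back to $P_C$. Precede it either by the chosen path to $P$ followed by $e$, or by the chosen path to $P'$. Both closed paths induce members of $H_C$, and $h_e$ is their quotient.

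Given a path, let $h_C$ be the product of the permutations on its edges inside $C$. Expanding $\prod(1+(h_e-1))$ in the group algebra $K[H_C]$ gives
$$h_C=1+\sum_{j\ge1}\ \sum_{e_1,\dots,e_j\text{ inside }C}n_{P,e_1\cdots e_j}\,(h_{e_1}-1)\cdots(h_{e_j}-1).$$
The augmentation ideal of $K[H_C]$ is nilpotent, because $H_C$ is $K$-unipotent. So only boundedly many $j$ contribute. Comparing coefficients, each $[h_C=h]$ is an affine combination of counts of bounded length.

An edge $e$ between different components is used at most once, and $n_{P,e}$ indicates whether it is used. These indicators and the elements $h_C$ determine the permutation along the whole path. Any function of finitely many 0/1 quantities is a polynomial in them. Hence the indicator of any given permutation agrees on $Y_P$ with a member of the enlarged algebra.

Multiply this member by one that represents $[Pu=P']$ on $Y_P$, or by one that represents it on $X_{P'}$. This gives $[u\text{ extends }\sigma]$ on $Y_P$ or on $X_{P'}$, respectively. □

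*Proof of Theorem 3.* We construct, for $r=|Q|+1,\dots,1$, an admissible algebra that tracks all ranks at least $r$. We start with the constants.

Suppose we have an algebra that tracks all ranks above $r$. It is vacuously $(|Q|+1)$-good. Apply the second part of Lemma 7 at ranks $|Q|,\dots,r+1$ in turn, to obtain an $(r+1)$-good extension. Then apply the first part at rank $r$, followed by Lemma 8. The result tracks all ranks at least $r$.

The final algebra tracks rank 1, and its members are light. Restricting them to balanced words proves the theorem. □

## 5 Monoids in EDA

We use the following deletion property of a monoid:
$$exfye=e\ \Longrightarrow\ exye=e\qquad\text{for all }x,y\text{ and all idempotents }e,f.\tag{5}$$
The automaton in the next lemma is a reduced form of the classical Schützenberger representation.

**Lemma 9.** *Let $M$ satisfy (5). There is an action of $M$ by partial injections on a finite set $Q$ with these properties.*

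*a) Each idempotent $e$ fixes a state $o_e$ such that $o_es=o_e$ implies $ese=e$.*

*b) Let $e,e'$ be idempotents, and let $t,t'$ have the same action. If $e$, $e'$, and $ete'$ have the same rank, then $ete'=et'e'$.*

*c) If $M$ is $K$-unipotent, so is the automaton with states $Q$ and alphabet $M$.*

*Proof.* For an idempotent $e$, put $\rho_e(u)=\{v\in M:euve=e\}$. Let $Q$ be the disjoint union, over all $e$, of the collections of nonempty sets $\rho_e(u)$. Put $\rho_e(u)a=\rho_e(ua)$ when this set is nonempty. Since $\rho_e(ua)=\{v:av\in\rho_e(u)\}$, this is a well-defined partial action.

To prove injectivity, suppose $\rho_e(ua)=\rho_e(u'a)$ contains $v$. Put $z=aveu$. Then $euz=eu'z=eu$, so $eu'z^\omega=eu$. If $y\in\rho_e(u)$, then $eu'z^\omega ye=e$, and (5) gives $y\in\rho_e(u')$. By symmetry, $\rho_e(u)=\rho_e(u')$.

a) Take $o_e=\rho_e(1)=\rho_e(e)$. It contains 1, so $o_es=o_e$ implies $1\in\rho_e(s)$.

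b) Put $s=ete'$ and $s'=et'e'$. These have the same action, and the rank condition gives $\operatorname{dom}s=\operatorname{dom}e$ and $\operatorname{ran}s=\operatorname{ran}e'$.

Since $o_e\in\operatorname{dom}s$, some $v$ lies in $\rho_e(s)=\rho_e(s')$. With $x=ve$, we get $sx=s'x=e$. Since $o_{e'}\in\operatorname{ran}s$, some $u$ satisfies $\rho_{e'}(us)=\rho_{e'}(us')=o_{e'}$. With $y=e'u$, we get $ys=ys'=e'$. Hence $e'x=ysx=ye$, and
$$s'=es'=sxs'=se'xs'=syes'=sys'=se'=s.$$

c) If $s$ permutes a set of states, then $s^{\omega+1}$ induces the same permutation and lies in a subgroup of $M$. The order of the permutation therefore divides the order of that subgroup. □

The following equivalences are of a standard kind. We prove them to keep the paper self-contained.

**Lemma 10.** *A monoid is in* **EDA** *if and only if it satisfies (5). An aperiodic monoid is in* **EDA** *if and only if $U$ does not divide it.*

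*Proof.* Suppose $exfye=e$, with $e,f$ idempotent, and put $\beta=yex$. Then
$$\beta f\beta=\beta,\qquad (exf)\beta(fye)=e,\qquad (exf)\beta^2(fye)=exye.$$
Both $\beta f$ and $f\beta$ are idempotent, so $\beta=(\beta f)(f\beta)$ lies in $E(M)$. If $E(M)\in\mathbf{DA}$, then $(\beta f)\beta(\beta f)=\beta f$. Multiplying on the right by $\beta$ gives $\beta^2=\beta$, and therefore $exye=e$.

Conversely, assume (5). In the action of Lemma 9, idempotents act as partial identities, and hence so do all members of $E(M)$. If an idempotent $e$ lies in $E(M)sE(M)$, with $s\in E(M)$, it follows that $s$ fixes $o_e$. Thus $ese=e$.

The monoid $U$ violates (5), with $e=ab$, $f=a$, $x=1$, and $y=b$. So it divides no member of **EDA**.

Finally, let $M$ be aperiodic, with $exfye=e$ and $g=exye\ne e$. Map words over $\{a,b\}$ to $M$ by $a\mapsto f$ and $b\mapsto\beta$. If $w$ has no factor $bb$, then $bawab$ maps to $\beta$, so the image $s$ of $w$ satisfies $e\in MsM$. If $w$ has such a factor, its image lies in $MgM$, since $\beta^2=ygx$. But $e\notin MgM$, for otherwise $g$ would be a nontrivial unit of the finite monoid $eMe$. Thus $M$ recognizes the words with no factor $bb$, and $U$ divides $M$. □

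We now recover the whole product from the states of the automaton. The proof cuts a word from both ends, in the spirit of the bookmark argument for **DA** in [GTT05].

**Theorem 11.** *Let $M\in\mathbf{EDA}$ be $K$-unipotent. For some constant $c$, the product map $M^k\to M$ is computed by a decision list over $K$ of degree $O(\log^ck)$.*

*Proof.* Take the automaton of Lemma 9. For an interval $J$ of positions of the input $w$, let $F^J_{q,q'}$ be the polynomial of Theorem 3 for the factor $w_J$. For empty $J$ it is $[q=q']$, and for one position it has degree at most 1. By Lemma 1, it suffices to compute the product with a bounded number of searches of degree $O(\log^ck)$.

Given $J=[i,j]$ and a state $q$, search the sequence
$$\sum_{q'}F^{[i,t-1]}_{q,q'}\,[q'\notin\operatorname{dom}w_t],\qquad t=i,\dots,j.$$
As long as the run from $q$ is defined through position $t-1$, the polynomial for $t$ indicates whether it becomes undefined at $t$. The search therefore finds the first failure, or reports that there is none. In the latter case, a search through $(F^J_{q,q'})_{q'}$ finds the final state.

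Doing this for all $q$ gives the action of $w_J$ and the ranks of all its prefixes. The inverse partial injections also form a $K$-unipotent reversible automaton. Reading from right to left in that automaton gives the ranks of all suffixes. A single letter can be read with one more search.

We show by downward induction on $r$ that the product of any interval of rank at least $r$ can be found with a bounded number of searches. There is nothing to prove for $r>|Q|$, and an empty interval has product 1. Consider an interval of rank exactly $r$. All its factors have rank at least $r$.

Remove its shortest nonempty prefix of rank $r$, and call this prefix a *block*. Without its last letter, the block is empty or has rank above $r$. We can therefore find its product by induction. Remove $|M|$ successive blocks from the left in this way, and then $|M|$ from the right symmetrically. If the remainder ever becomes empty or has rank above $r$, find its product by induction and finish.

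Otherwise, the product is $\ell t\ell'$, where $\ell,\ell'$ are known and $t$ is the product of the remainder. Find the action of $t$. We claim that this determines $\ell t\ell'$.

Two of the $|M|+1$ prefix products of the left blocks are equal. Hence $\ell=\ell_1\ell_2$ and $\ell_1z=\ell_1$, where $z$ is a product of one or more blocks. The idempotent $e=z^\omega$ has rank at most $r$ and satisfies $\ell_1e=\ell_1$. Symmetrically, $\ell'=\ell_2'\ell_1'$ and $e'\ell_1'=\ell_1'$ for an idempotent $e'$ of rank at most $r$. Thus
$$\ell t\ell'=\ell_1\cdot e(\ell_2t\ell_2')e'\cdot\ell_1'.$$
The whole product has rank $r$, so $e$, $e'$, and the middle factor all have rank $r$. By Lemma 9(b), replacing $t$ by any element with the same action leaves the product unchanged. □

**Theorem 12.** *Let $M$ be a monoid in* **EDA** *whose subgroups are $p$-groups, for some prime $p$. There is a constant $c$ such that expressions, programs, and boolean programs over $M$ are learnable from Equivalence queries in deterministic time $n^{O(\log^cm)}$.*

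*If $M$ is aperiodic, boolean programs are also learnable from statistical queries in time $n^{O(\log^cm)}\mathrm{poly}(1/\varepsilon)$.*

*Proof.* Pad the target to length $m$ with instructions that output 1. The indicator that an instruction outputs a given element has degree at most 1 in the input. Substituting these indicators in Theorem 11 gives a decision list of degree $O(\log^cm)$ for the target. For a boolean program, relabel the outputs according to the accepting set. Now apply Proposition 2, with $K=\mathbb F_p$ for the first statement and $K=\mathbb Q$ for the second. □

The learner never constructs the polynomials of Section 4. It does not even need the degree bound, since it can try $d=1,2,\dots$ in turn.

## 6 Hardness of the Remaining Monoids

The *size* of a DNF formula, or of a polynomial written as a sum of monomials, is the number of terms plus the total number of literals in them.

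**Theorem 13.** *a) If $M\notin\mathbf{EDA}$, at least one of the following holds.*

1. *Every DNF formula is computed by a program over $M$ of length linear in its size, with two fixed elements representing true and false.*
2. *Some subgroup of $M$ has an element $h$ of prime order $q$ such that, for every polynomial $F:\{0,1\}^n\to\mathbb F_q$, a program of length linear in the size of $F$ computes $h^{F(x)}$.*

*b) If $M$ has subgroups of distinct prime orders $p$ and $q$, then boolean programs of length $n$ over $M\times M$ compute every boolean function of a linear form $\sum_i c_ix_i \bmod pq$.*

*Proof.* a) By Lemma 10, there are idempotents $e,f$ and elements $s,t$ with $esfte=e$ and $g=este\ne e$. Given a conjunction of literals, build a program as follows. It outputs $es$, then one element for each literal, and finally $te$. The element for a literal is 1 if the literal is true and $f$ otherwise. The product is $g$ if the conjunction is true and $e$ otherwise.

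Concatenating such programs gives $g^j$, where $j$ is the number of true conjunctions and $g^0=e$. If $g^\omega\ne e$, repeat each conjunction $\omega$ times to obtain (1). If $g^\omega=e$, then $g$ generates a nontrivial cyclic group. Some power $h$ of $g$ has prime order, and suitable bounded numbers of repetitions give (2).

b) The monoid $M\times M$ has a cyclic subgroup of order $pq$. If $h$ generates it, use the instructions $x_i\mapsto h^{c_ix_i}$. □

The programs in a) become expressions after introducing one variable for each literal, to be assigned 1 or $f$. To learn the original target, run the learner for the expression, restrict its hypotheses to assignments that encode boolean inputs, and encode the counterexamples. The same encoding works for random examples.

**Corollary 14.** *a) Let $M$ be aperiodic. If $U$ does not divide $M$, expressions and boolean programs over $M$ are learnable from Equivalence queries in quasipolynomial time. If $U$ divides $M$, learning DNF formulas reduces in polynomial time to either problem.*

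*b) Let $\mathbf V$ be a pseudo-variety. If $\mathbf V\subseteq\mathbf{EDA}$ and all its groups are $p$-groups for one prime $p$, then boolean programs over each member of $\mathbf V$ are learnable from Equivalence queries in quasipolynomial time. Otherwise, boolean programs of linear length over some member of $\mathbf V$ compute all DNF formulas, all zero tests of sparse polynomials over a fixed prime field, or all functions of a linear form modulo a fixed product of two distinct primes.*

*Proof.* Combine Lemma 10 with Theorems 12 and 13. Alternative (2) of Theorem 13 cannot occur in an aperiodic monoid. □

Boolean outputs matter when there are two primes. An expression over $Z_6$ reveals its components modulo 2 and modulo 3, which can be learned separately [GTT05]. We do not classify expressions over all monoids involving several primes.

For degree, the dichotomy needs no hardness assumption.

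**Theorem 15.** *Let $M$ be a finite monoid.*

*a) The least degree of a decision list over $K$ for the product $M^k\to M$ is $(\log k)^{O(1)}$ if $M$ is $K$-unipotent and in* **EDA**. *Otherwise it is $\Omega(\sqrt k)$.*

*b) The largest threshold degree of a predicate $[w_1\cdots w_k=s]$ is $(\log k)^{O(1)}$ if $M$ is aperiodic and not divided by $U$. Otherwise it is $\Omega(k^{1/3})$.*

*Proof.* The upper bounds follow from Theorem 11 and Proposition 2. For the lower bounds, we substitute programs into the product.

a) In any decision list, the first polynomial $G$ that is not identically zero is supported on inputs with a single output value. We bound its degree $d$ from below.

Suppose $M\notin\mathbf{EDA}$. Take $t$ disjoint conjunctions of $t$ variables each. By Theorem 13, a program of length $O(t^2)$ computes their disjunction or their sum modulo a prime.

A nonzero multilinear polynomial that vanishes on all inputs with fewer than $t$ ones has degree at least $t$, as one sees by evaluating at a minimal monomial. The same holds with zeros in place of ones. All inputs with fewer than $t$ ones falsify every conjunction, and all inputs with fewer than $t$ zeros satisfy at least one. This gives $d\ge t$ for the disjunction.

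It also gives $d\ge t$ for the sum, unless some input in the support of $G$ satisfies a conjunction. In that case, fix all variables outside that conjunction as in this input. The restriction of $G$ is a nonzero multiple of the conjunction, so again $d\ge t$.

Now suppose $M$ is not $K$-unipotent. It has a subgroup of prime order $q\ne\operatorname{char}K$. A program of length $k$ then computes $|x|\bmod q$, where $|x|$ is the number of ones. Let $G$ be supported on $|x|\equiv j$, and let $\gamma\neq0$ be the coefficient of one of its monomials of degree $d$. Write $x=(y,z)$, where $y$ consists of the variables of that monomial. For every $z$,
$$\sum_y(-1)^{d-|y|}G(y,z)=\gamma.$$
The part of this sum with $|y|\equiv j$ equals $\gamma\,[\,|z|\equiv0\bmod q\,]$. This indicator therefore has degree at most $d$.

Let $\zeta$ be a primitive $q$th root of unity in an extension of $K$. By fixing $q-1$ variables of $z$ in $q$ ways and taking a linear combination, we obtain $\prod_i(1+(\zeta-1)z_i)$ on the remaining variables. This product has full degree. Hence $d\ge k-d-q+1$, an inequality that is trivial if there are too few variables to fix.

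b) If $M$ has a nontrivial subgroup, it computes $[\,|x|\equiv0\bmod q\,]$. This has threshold degree $\Omega(k)$, by symmetrization and counting sign changes [MP69]. Otherwise, $M$ computes all DNF formulas in linear length. The disjunction of $t$ disjoint conjunctions of $4t^2$ variables has threshold degree at least $t$ [MP69]. □

**Corollary 16.** *Let $M$ be as in Theorem 12. Boolean programs over $M$ for the disjunction of $t$ disjoint conjunctions of $t$ variables have length $2^{t^{\Omega(1)}}$.*

*Proof.* A program of length $m$ gives a decision list of degree $O(\log^cm)$. The preceding proof shows that the degree is at least $t$. □

## 7 Necessity of Quasipolynomial Time

The examples below use the recursion of the Tower of Hanoi puzzle to compute a disjunction reversibly.

**Lemma 17.** *For every $h$ there is an aperiodic monoid $N_h\in\mathbf{EDA}$ with the following property. Every formula of depth $h$ whose gates are arbitrary boolean functions of $\kappa$ inputs is computed by a program over $N_h$ of length $2^{O(h\kappa)}$, with two fixed elements representing true and false.*

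*Proof.* Given a reversible automaton $(Q,A)$, build one on $Z_4\times Q$. Call the first coordinate the *register*. There are two kinds of letters.

- For $i\in Z_4$, the letter $c_i$ sends $(i,q)$ to $(i+1,q)$, fixes $(i+2,q)$, and is undefined elsewhere.
- For $a\in A$, the letter $\hat a$ sends $(0,q)$ to $(0,qa)$ when $qa$ is defined, and fixes all states with nonzero register.

An automaton is counter-free exactly when every state that is periodic under a word is fixed by that word. The construction preserves this property. On the register, a single $c_i$ has no nontrivial cycle. A product of two or more has rank at most 1, since $\{i+1,i+2\}$ meets each $\{j,j+2\}$ in one point. So if $(i,q)$ is periodic under $w$, then $w$ returns the register to $i$. It then acts on $\{i\}\times Q$ as a single word over $A$, and therefore fixes $(i,q)$.

We next define programs $H^i_\kappa$ on $\kappa$ bits. They output only identities on the zero input, and move the register from $i$ to $i+1$ on every other input. Let $H_0^i$ be empty, and put
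$$H^i_{\kappa+1}(z,y)=H^i_\kappa(z)\,H^{i+1}_\kappa(z)\;c_i^{\,y}\;H^{i+2}_\kappa(z)\,H^{i+3}_\kappa(z)\,H^i_\kappa(z).$$
If $z=0$, only $c_i^{\,y}$ acts. If $z\ne0$, the register moves to $i+2$, is fixed by $c_i^{\,y}$, and then moves to $i+1$. The length of $H^i_\kappa$ is less than $5^\kappa$.

For a fixed $\xi\in\{0,1\}^\kappa$, run $H_\kappa^0(z\oplus\xi)$, then $\hat a$, and then $H_\kappa^1H_\kappa^2H_\kappa^3$ on $z\oplus\xi$. Starting with register 0, this applies $a$ to the second coordinate exactly when $z=\xi$, and restores the register. Concatenating over $\xi$, we can simulate any instruction that chooses a letter of $A$, or the identity, according to a function of $\kappa$ bits. The cost is $2^{O(\kappa)}$.

Start with the automaton on $\{0,1\}$ whose only transition is $0\mapsto1$, and the one-instruction program that takes this transition when its input is true. Apply the construction $h$ times, each time substituting the next level of gates. The resulting program takes the all-zero state to $(0,\dots,0,b)$, where $b$ is the value of the formula.

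Finally, add as a letter the partial identity on the all-zero state, and place it first in the program. The product now has rank 1 and depends only on $b$. The automaton is still counter-free, so its transition monoid $N_h$ is aperiodic. Its idempotents are partial identities, so $E(N_h)$ is commutative and idempotent, and lies in **DA**. □

In particular, the exponent in Theorems 3 and 11 must depend on the automaton or monoid. Programs of length $k$ over $N_h$ compute the parity of $\Omega(\log^hk)$ bits, which has threshold degree $\Omega(\log^hk)$.

**Theorem 18.** *a) Learning boolean programs of polynomial length over $N_h$ from statistical queries requires $n^{\Omega(\log^hn)}$ queries or tolerance $n^{-\Omega(\log^hn)}$.*

*b) Suppose that, for some $\epsilon>0$, there are weak pseudorandom functions on $\lambda$ input bits that have formulas of size $\mathrm{poly}(\lambda)$ and are secure against time $2^{\lambda^\epsilon}$. Then for every $c$ there is an $h$ such that expressions of polynomial length over $N_h$ are not PAC learnable in time $2^{\log^cn}$.*

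*Proof.* a) With $\kappa=\lfloor\log n\rfloor$, Lemma 17 computes the parity of any $\kappa^h$ variables in polynomial length. These $n^{\Omega(\log^hn)}$ functions are pairwise uncorrelated under the uniform distribution. A class with $N$ pairwise uncorrelated functions requires $N^{\Omega(1)}$ statistical queries or tolerance $N^{-\Omega(1)}$ [BFJ+94].

b) We scale down the security parameter, as in [Kha93]. Take $\lambda=\lceil(\log n)^{(c+1)/\epsilon}\rceil$. By Barrington's theorem [Bar89], each pseudorandom function is computed by a program over $S_5$ of length $(\log n)^{O(1)}$. Multiply its instructions in a tree of arity $\lfloor\log n\rfloor$ and constant depth, encoding each group element by seven bits. This gives a formula of constant depth with gates of arity $O(\log n)$.

Lemma 17 turns the formula into a program of polynomial length over some $N_h$. Introduce one variable for each of the $O(n)$ possible instructions to obtain an expression. Random labeled examples of the pseudorandom function translate into examples of this expression. A learner running in time $2^{\log^cn}$ would therefore predict the function in time less than $2^{\lambda^\epsilon}$, a contradiction. □

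The assumption in b) follows from a subexponential form of the Learning with Errors assumption, through the rounded inner products of [BPR12].
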